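# A Short Proof of Parametric Continuity Theorems in Discounted Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one elementary argument for the parametric continuity theorems of Dutta, Majumdar and Sundaram (1991). The setting has Euclidean states, compact actions, bounded rewards, a continuous discount factor bounded away from one, and primitives that are separately continuous in state and parameter. If the value function is non-decreasing in the state, we show that it is jointly continuous, without their atomlessness assumption. The same argument handles jointly continuous primitives, monotone primitives, and setwise continuous transitions. One clause of their Theorem 2, on joint upper-semicontinuity of the optimal actions, is false. We give a counterexample and prove a corrected version.

## 1. Introduction

When do the solutions of a discounted dynamic programming problem move continuously with a parameter? Dutta, Majumdar and Sundaram (1991), henceforth DMS, showed that continuity of the primitives in the state and in the parameter separately is not enough. They then gave four theorems under additional hypotheses.[^1] We regard their Theorem 2, on monotone value functions, as the main one. It has by far the longest proof, and it does not follow from the usual search for a class of functions preserved by the Bellman operator.

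This paper treats all four theorems with one estimate. Let $D$ be the size of the largest discontinuity of the value function $V$, and let $\alpha<1$ bound the discount factor. Along any sequence on which the primitives converge, the Bellman equation permits $V$ to jump by at most $\alpha D$. If this bound extends to all convergent sequences, then $D\le\alpha D$, and so $D=0$.

The results fall under three headings. All use the standing assumptions of section 2.1, which include bounded rewards and separate continuity. We write $G$ for the correspondence of optimal actions.

**A) Jointly continuous primitives.** Here the primitives converge along every convergent sequence, and the estimate applies at once. Thus $V$ is jointly continuous and $G$ is jointly upper-semicontinuous (Theorem 1).

**B) Monotonicity.** If $V$ is non-decreasing in the state, a moving state can be trapped between two fixed ones. It follows that $V$ is jointly continuous and $G$ is separately upper-semicontinuous (Theorem 2). DMS needed atomless transitions for the continuity of $V$, and obtained only upper-semicontinuity in the parameter without them. Under their monotonicity conditions on the primitives, $G$ is jointly upper-semicontinuous as well (Theorem 3).

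**C) Setwise continuous transitions.** Measuring jumps only in the parameter direction gives separate continuity of $V$ and separate upper-semicontinuity of $G$ (Theorem 4).

These results contain every assertion of Theorems 1–4 of DMS but one. Their Theorem 2(ii) also claims that $G$ is *jointly* upper-semicontinuous when $V$ is monotone and transitions are atomless. Section 3 refutes that claim.

The only proof of Theorem 2 known to us is that of DMS. It uses Helly's selection theorem, two limit theorems for integrals against varying measures, a measurable selection theorem, and an iteration along a stationary policy. Their other three proofs are shorter, but each constructs a fixed point in its own space of functions on states and parameters and imports a limit theorem. None of these steps appears below. Apart from the standard theory of a single, unparametrized problem, we use only the bounded convergence theorem and the definitions of weak and setwise convergence.

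We close with the related literature. Langen (1981) and Kara and Yüksel (2020) prove convergence theorems for sequences of control models that are close to Theorems 1 and 4. Our Lemma 1 is a form of Fatou's lemma for varying measures, for which see Serfozo (1982) and Feinberg, Kasyanov and Liang (2019). We prove it in full, by the classical device of Lipschitz envelopes. Trapping a monotone function between fixed arguments is also classical (see Kruse and Deely, 1969), and DMS use it in their Lemmas 1 and 3.1. Using an equation to close the gap between upper and lower limits is the idea behind the half-relaxed limits of Barles and Perthame (1987). Our contribution is to combine these devices in the inequality $D\le\alpha D$, so that no limit function has to be extracted or identified.

## 2. The Framework

### 2.0 Definitions

The state space is $S=\mathbb R^m$, ordered coordinatewise. The action space $A$ is a nonempty compact metric space, and the parameter space $\Phi$ is a metric space. Put $Z=S\times\Phi$, with typical point $z=(s,\varphi)$.

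Borel probability measures $\mu_n$ on $S$ converge *weakly* to $\mu$ if $\int f\,d\mu_n\to\int f\,d\mu$ for every bounded continuous $f$. They converge *setwise* if $\mu_n(E)\to\mu(E)$ for every Borel set $E$. In that case the integrals converge for every bounded Borel $f$, by uniform approximation with simple functions.

A correspondence $G$ from $Z$ to $A$ is *upper-semicontinuous (usc) on* $Y\subset Z$ if $a\in G(z)$ whenever $z_n\to z$ in $Y$, $a_n\in G(z_n)$ and $a_n\to a$.

### 2.1 Parametric Families of Problems

The primitives are a reward $r(z,a)$, a transition probability $q(\cdot\mid z,a)$ on $S$, and a discount factor $\delta(\varphi)$. The following are maintained throughout.

**Assumption 1.** *The function $r$ is bounded on $Z\times A$.[^2] It is continuous in $(s,a)$ for each $\varphi$, and in $(a,\varphi)$ for each $s$.*

**Assumption 2.** *The transition $q$ is weakly continuous in $(s,a)$ for each $\varphi$, and in $(a,\varphi)$ for each $s$.*

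**Assumption 3.** *The function $\delta$ is continuous, with values in $[0,\alpha]$ for some $\alpha<1$.*

Let $V(s,\varphi)$ be the supremum of the expected discounted reward from state $s$ in problem $\varphi$. Like DMS, we start from the standard result for one problem at a time (Blackwell, 1965; Maitra, 1968).

**Theorem 0.** *Fix $\varphi$. The operator*

$$T_\varphi w(s)=\max_{a\in A}\Big\{r(s,\varphi,a)+\delta(\varphi)\int w(x)\,q(dx\mid s,\varphi,a)\Big\}$$

*is a sup-norm contraction of the space of bounded continuous functions on $S$. Its fixed point is $V(\cdot,\varphi)$, and the correspondence of maximizers at this fixed point is usc in $s$.*

Thus $V$ is continuous in $s$, and $B=\sup_Z|V|\le\sup|r|/(1-\alpha)$ is finite. Define

$$Q(z,a)=r(z,a)+\delta(\varphi)\int V(x,\varphi)\,q(dx\mid z,a).$$

For each $\varphi$, this function is continuous in $(s,a)$. The Bellman equation and the optimal action correspondence are

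$$V(z)=\max_{a\in A}Q(z,a),\qquad G(z)=\{a\in A:Q(z,a)=V(z)\}.$$

Call a set $Y\subset Z$ *regular* if, restricted to $Y\times A$, the reward $r$ is continuous and $q$ is weakly continuous. By Assumptions 1 and 2, all the slices $\{s\}\times\Phi$ and $S\times\{\varphi\}$ are regular.

## 3. Two Examples

The examples mark the limits of what can be proved, and the later proofs do not depend on them. In both, $\Phi=[0,1]$ and $\delta=1/2$. Let

$$p(x,\varphi)=\frac{2|x|\varphi}{x^2+\varphi^2},\qquad p(0,0)=0.$$

This function is separately continuous on $\mathbb R\times[0,1]$, takes values in $[0,1]$, and has $p(t,t)=1$ for $t>0$.

**Example 1.** Let $S=\mathbb R$ and $A=\{0,1\}$, and let $q$ always be the standard normal distribution. Action $0$ pays $0$, and action $1$ pays $p(s,\varphi)-1\le0$. Assumptions 1–3 hold, transitions are atomless, and $V\equiv0$ is non-decreasing. So all hypotheses of Theorem 2(ii) of DMS are met. Yet $1\in G(t,t)$ for every $t\in(0,1]$, while $G(0,0)=\{0\}$. Hence $G$ is not usc on $Z$.

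The last step of their proof applies the maximum theorem to $Q$. As the example shows, $Q$ can fail to be jointly continuous even when $V$ is.

**Example 2.** We adapt the example in section 3 of DMS by adding a coordinate. Let $S=\mathbb R^2$, with a single action and reward $p(s_1,\varphi)$. Let the next state be uniform on the segment $\{\varphi\}\times[0,1]$. Assumptions 1–3 hold and transitions are atomless. But $V(s,0)=0$, while $V(s,\varphi)=p(s_1,\varphi)+1$ for $\varphi>0$.

So atomlessness cannot replace monotonicity. In particular, Corollary 6 of DMS, which asserts separate continuity under atomlessness alone, fails for $m=2$.

## 4. Joint Continuity

Define

$$D=\sup\Big\{\limsup_n|V(z_n)-V(z)|\;:\;z_n\to z\text{ in }Z\Big\}.$$

Then $0\le D\le2B$, and $V$ is continuous on $Z$ exactly when $D=0$. The first lemma says that averaging does not enlarge a jump. The second says that discounting shrinks it.

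**Lemma 1.** *If $\varphi_n\to\varphi$ and $\mu_n\to\mu$ weakly, then*

$$\limsup_n\Big|\int V(\cdot,\varphi_n)\,d\mu_n-\int V(\cdot,\varphi)\,d\mu\Big|\le D.$$

*Proof.* For $k\ge1$, set

$$h_k(x)=\sup\{V(y,\varphi_n)-k|x-y|\;:\;y\in S,\ n\ge k\}.$$

The functions $h_k$ are Lipschitz, are bounded in absolute value by $B$, and decrease with $k$. Since $V(\cdot,\varphi_n)\le h_k$ for $n\ge k$, weak convergence gives

$$\limsup_n\int V(\cdot,\varphi_n)\,d\mu_n\le\int h_k\,d\mu. \tag{1}$$

Fix $x$, and choose $y_k$ and $n_k\ge k$ that attain $h_k(x)$ to within $1/k$. Then $k|x-y_k|\le2B+1$, so $(y_k,\varphi_{n_k})\to(x,\varphi)$. By the definition of $D$,

$$\lim_k h_k(x)\le\limsup_k V(y_k,\varphi_{n_k})\le V(x,\varphi)+D.$$

Letting $k\to\infty$ in (1), by bounded convergence, gives one side of the claim. The same argument for $-V$ gives the other. □

**Lemma 2.** *Let $Y$ be regular, and let $z_n\to z$ in $Y$. Then:*

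*(a) $\limsup_n|Q(z_n,a_n)-Q(z,a)|\le\alpha D$ whenever $a_n\to a$;*

*(b) $\limsup_n|V(z_n)-V(z)|\le\alpha D$.*

*Moreover, (c) if $D=0$, then $G$ is usc on $Y$.*

*Proof.* (a) The rewards and discount factors converge, and $q(\cdot\mid z_n,a_n)\to q(\cdot\mid z,a)$ weakly. Apply Lemma 1 to the integral in $Q$, and use $\delta\le\alpha$.

(b) Take $a\in G(z)$. Since $V(z_n)\ge Q(z_n,a)$, part (a) gives $\liminf_nV(z_n)\ge V(z)-\alpha D$. Next take $a_n\in G(z_n)$. Pass to a subsequence along which $V(z_n)$ tends to its upper limit and $a_n$ tends to some $a'$. As $V(z_n)=Q(z_n,a_n)$, part (a) bounds that upper limit by $Q(z,a')+\alpha D\le V(z)+\alpha D$.

(c) If $a_n\in G(z_n)$ and $a_n\to a$, then $Q(z,a)=\lim_nQ(z_n,a_n)=\lim_nV(z_n)=V(z)$. □

**Theorem 1.** *Under Assumptions 1–3, suppose that $r$ is continuous and $q$ is weakly continuous on $Z\times A$. Then $V$ is continuous and $G$ is usc on $Z$.*

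*Proof.* The set $Z$ is regular, so Lemma 2(b) gives $D\le\alpha D$. Hence $D=0$, and Lemma 2(c) applies. □

## 5. Monotonicity

### 5.1 Value Monotonicity

**Condition M.** *For each $\varphi$, the function $V(\cdot,\varphi)$ is non-decreasing on $S$.*

**Theorem 2.** *Under Assumptions 1–3 and Condition M, $V$ is continuous on $Z$, and $G$ is usc on every regular set. In particular, $G$ is usc in $\varphi$ for each $s$, and in $s$ for each $\varphi$.*

*Proof.* Let $(s_n,\varphi_n)\to(s,\varphi)$. For $\varepsilon>0$, put $s^\pm=s\pm(\varepsilon,\dots,\varepsilon)$. For large $n$ we have $s^-\le s_n\le s^+$, and therefore

$$V(s^-,\varphi_n)\le V(s_n,\varphi_n)\le V(s^+,\varphi_n).$$

Lemma 2(b), applied to the regular sets $\{s^-\}\times\Phi$ and $\{s^+\}\times\Phi$, gives

$$V(s^-,\varphi)-\alpha D\le\liminf_nV(s_n,\varphi_n)\le\limsup_nV(s_n,\varphi_n)\le V(s^+,\varphi)+\alpha D.$$

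As $\varepsilon\to0$, both $V(s^\pm,\varphi)$ tend to $V(s,\varphi)$, since $V$ is continuous in the state. Thus $\limsup_n|V(s_n,\varphi_n)-V(s,\varphi)|\le\alpha D$. The sequence was arbitrary, so $D\le\alpha D$. Hence $D=0$, and Lemma 2(c) applies. □

**Remarks.** (i) This contains Theorem 2(i) of DMS and the assertion about $V$ in their Theorem 2(ii). It allows transitions with atoms, including deterministic ones. By Example 1, "every regular set" cannot be replaced by $Z$.

(ii) DMS compare $V(\cdot,\varphi_n)$ with a Helly limit, which might be discontinuous. They use atomlessness to discard its discontinuities, on the ground that a monotone function has only countably many. That holds only for $m=1$. The proof above compares with $V(\cdot,\varphi)$, which is already known to be continuous, and works for every $m$.

### 5.2 Monotone Primitives

**Assumption 4.** *For each $(\varphi,a)$, the reward $r(s,\varphi,a)$ is non-decreasing in $s$.*

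**Assumption 5.** *For each $(\varphi,a)$ and each bounded non-decreasing Borel function $f$, the integral $\int f(x)\,q(dx\mid s,\varphi,a)$ is non-decreasing in $s$.*

**Theorem 3.** *Under Assumptions 1–5, $V$ is continuous and $G$ is usc on $Z$.*

*Proof.* Each $T_\varphi$ preserves monotonicity, so $V(\cdot,\varphi)=\lim_jT_\varphi^j0$ is non-decreasing. Theorem 2 gives $D=0$. By Assumptions 4 and 5, $Q$ is also non-decreasing in $s$. If $(s_n,\varphi_n,a_n)\to(s,\varphi,a)$ and $s^\pm$ are as above, then for large $n$

$$Q(s^-,\varphi_n,a_n)\le Q(s_n,\varphi_n,a_n)\le Q(s^+,\varphi_n,a_n).$$

By Lemma 2(a), the outer terms converge to $Q(s^\pm,\varphi,a)$, and these tend to $Q(s,\varphi,a)$ as $\varepsilon\to0$. So $Q$ is continuous on $Z\times A$. The graph of $G$ is the set where $Q=V$, and is therefore closed. □

## 6. Setwise Convergence

**Assumption 2′.** *Assumption 2 holds, and for each $s$ the transition $q$ is setwise continuous in $(a,\varphi)$.*

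**Theorem 4.** *Under Assumptions 1, 2′ and 3, $V$ is continuous and $G$ is usc in $\varphi$ for each $s$, and in $s$ for each $\varphi$.*

*Proof.* The assertions about $s$ are part of Theorem 0. For those about $\varphi$, let

$$D_0=\sup\Big\{\limsup_n|V(s,\varphi_n)-V(s,\varphi)|\;:\;s\in S,\ \varphi_n\to\varphi\Big\}\le2B.$$

Suppose that $\varphi_n\to\varphi$ and $\mu_n\to\mu$ setwise. The bounded Borel functions $h_k=\sup_{n\ge k}V(\cdot,\varphi_n)$ satisfy (1), and they decrease to a limit no larger than $V(\cdot,\varphi)+D_0$. Letting $k\to\infty$, and repeating for $-V$, gives the conclusion of Lemma 1 with $D_0$ in place of $D$.

The proof of Lemma 2 used $D$ only through Lemma 1. By Assumption 2′, it therefore holds with $D_0$ on every slice $\{s\}\times\Phi$. Part (b) gives $D_0\le\alpha D_0$. Hence $D_0=0$, and part (c) applies. □

[^1]: Theorem numbers, comparisons and corrections refer to the 1991 working paper. We have not seen the text of the 1994 journal version, whose statements may differ.

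[^2]: DMS assume bounded rewards, and their proofs use a bound that is uniform in $\varphi$. A separate bound for each $\varphi$ would not suffice. Take $S=\mathbb R$, one action, $\delta=1/2$ and $\Phi=\{0,1,\frac12,\frac13,\dots\}$. At $\varphi=1/n$, let the reward be $n\min\{1,(s+1-n)^+\}$, and let the next state be $n$ with probability $1/n$ and $0$ otherwise. At $\varphi=0$, let the reward and the next state be $0$. All other hypotheses of Theorems 1–4 hold, but $V(s,1/n)\ge1/2$ and $V(s,0)=0$.
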